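# A Converse of the Goldman–Tucker Theorem and Error Bounds without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible linear complementarity problem with a skew-symmetric matrix has a nondegenerate solution, and the complementarity gap of a feasible point, with no square root, bounds its distance from the solution set. We ask which real matrices $M$ share these properties for all vectors $q$. When the problem is posed on every orthant in turn, the error bound holds for all solvable problems if and only if $-M$ is sufficient, and all feasible problems have a nondegenerate solution if and only if both $M$ and $-M$ are sufficient. The latter matrices are exactly those for which the solution set always equals its linearization. For them the gap of a solvable problem agrees on the feasible set with an affine function up to a factor, whose best value is given. On the nonnegative orthant alone, the error bound is characterized by three sign conditions on principal pivot transforms. On that orthant alone it is NP-hard to decide whether all feasible problems have a nondegenerate solution, and there is a $9\times 9$ matrix for which every $q$ gives one.

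**Key Words:** Linear complementarity, strict complementarity, error bounds, sufficient matrices

**Abbreviated Title:** Converse of the Goldman–Tucker Theorem

## 1. Introduction

For a real $n\times n$ matrix $M$ and a vector $q$ in $R^n$, let LCP$(M,q)$ denote the linear complementarity problem [5]

$$w:=Mx+q\ge 0,\qquad x\ge 0,\qquad f(x):=x(Mx+q)=0. \tag{1.1}$$

The two inequalities define the feasible set $X$, and all three conditions define the solution set $\bar X$. The problem is **nondegenerate** if it has a solution $\hat x$ with

$$\hat x+M\hat x+q>0. \tag{1.2}$$

Mangasarian [16] proved that if $M$ is positive semidefinite and (1.1) is nondegenerate, then linearizing $f$ at a solution does not change the solution set. He deduced that for some constant $\mu$, depending on $M$ and $q$,

$$\operatorname{dist}(x,\bar X)\le \mu\, f(x)\qquad\text{for all } x\in X, \tag{1.3}$$

$$\operatorname{dist}(x,\bar X)\le \mu\,\big\|\big(-Mx-q,\ -x,\ f(x)\big)_+\big\|\qquad\text{for all } x\in R^n. \tag{1.4}$$

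Degenerate monotone problems need an additional square root term [18]. As noted in [16], nothing has to be checked when $M$ is skew-symmetric, since every feasible problem is then nondegenerate by the theorem of Goldman and Tucker [10]. We ask for which other matrices, monotone or not, these conclusions hold with no condition on $q$ beyond feasibility or solvability.

The closest earlier results concern one monotone problem at a time. Ferris and Mangasarian [8] showed that nondegeneracy is then necessary for (1.3), and Ferris and Pang [9] studied the same equivalence for affine variational inequalities. Bounds for nonmonotone problems are given in [15, 17]; in particular $\|\min(x,w)\|$ is a global error bound for $R_0$-matrices. Nondegenerate solutions are also known to exist for the special problems arising from bimatrix games [19, 11]. We know of no earlier determination of the matrices for which (1.2), (1.3) or (1.4) holds for all $q$.

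The answers involve the sufficient matrices of Cottle, Pang and Venkateswaran [6], with an unexpected sign. Theorem 2.4 characterizes the matrices for which (1.3) holds whenever (1.1) is solvable. If this is required on every orthant, the condition becomes sufficiency of $-M$ (Theorem 2.6). Thus negative semidefinite problems, for example, never need the square root, however degenerate they are. The bound (1.4) is more rigid: among matrices with unbounded feasible sets, only the skew-symmetric ones have it for all solvable problems (Theorem 2.8).

Our principal result (Theorem 2.9) is that the conclusion of Goldman and Tucker holds on every orthant exactly when $M$ and $-M$ are both sufficient. These are also the matrices for which Mangasarian's linearization is always exact, and they need not be rescalings of monotone matrices (Example 2.11). For them we compare $f$ with its linearization, with the best constant (Theorem 2.12), and obtain a global error bound and upper Lipschitz continuity for nonnegative perturbations (Corollary 2.13). Recognition is treated in Proposition 2.14. We do not characterize the Goldman–Tucker property on a single orthant for arbitrary $M$. Theorem 2.15 shows that it is NP-hard to decide, so that no criterion of the type given here exists for it unless NP = coNP.

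Our notation is as follows. The scalar product is $xy$, the componentwise product is $x\circ y$, and $x_+$ is the positive part of $x$. Norms and distances refer to the $\infty$-norm. The vector of ones is $e$, the $i$th unit vector is $e^i$, and $a(S):=\sum_{i\in S}a_i$. We write $w$ and $\bar w$ for $Mx+q$ and $M\bar x+q$. The components of $u\circ Mu$ are called the **products** of $u$. A **signature matrix** is a diagonal matrix $E$ with diagonal entries $\pm1$, so the problems LCP$(EME,q)$ are the complementarity problems for $M$ on the orthant $ER^n_+$. The matrix $M$ is **column sufficient** if $u\circ Mu\le0$ implies $u\circ Mu=0$, **row sufficient** if $M^T$ is column sufficient, and **sufficient** if it is both. By [6], $M$ is column sufficient if and only if $\bar X$ is convex for every $q$, and a feasible problem with a row sufficient matrix is solvable. Hoffman's theorem [12] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

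## 2. Results

For $\bar x\in\bar X$, the linearization of $f$ at $\bar x$ and the linearized solution set of [16] are

$$\ell(x):=x\bar w+\bar xw,\qquad \bar S(\bar x):=\{x\in X\mid \ell(x)\le0\}. \tag{2.1}$$

They are tied to the products by the identity

$$u\circ Mu=x\circ w-(x\circ\bar w+\bar x\circ w),\qquad u:=x-\bar x. \tag{2.2}$$

The recession cone of every nonempty feasible set is

$$C:=\{v\mid v\ge0,\ Mv\ge0\}. \tag{2.3}$$

A solution with support $S$ satisfies $M_{SS}x_S=-q_S$. Hence $\bar X$ is finite for all $q$ outside finitely many proper subspaces. We call such $q$ **generic**.

We shall use the following standard facts on principal pivoting [5]. If $M_{RR}$ is nonsingular, exchanging $x_R$ with $w_R$ turns (1.1) into a problem LCP$(A,q')$. We call $A$ a **tableau** of $M$, and we allow $R=\emptyset$. The map $q\mapsto q'$ is a linear bijection. The change of variables is an affine bijection that preserves each unordered pair $\{x_i,w_i\}$. It therefore preserves feasibility, solutions, nondegeneracy, $f$, $\ell$ and the validity of (1.3). A pivot acts in the same way on the pairs $\{u_i,(Mu)_i\}$. The tableaux of $A$ are those of $M$, and

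$$\det A_{SS}=\det M_{S\triangle R,\,S\triangle R}\,/\det M_{RR}. \tag{2.4}$$

The corresponding tableaux of $EME$, $-M$ and $M^T$ are $EAE$, $-E_RAE_R$ and $E_RA^TE_R$, where $E_R$ is the signature matrix that is negative exactly on $R$.

**2.1 Definition** An **obstruction** for $M$ is a vector $u$ such that $0\ne u\circ Mu\ge0$, and $u_i>0$ whenever $u_i(Mu)_i>0$. For a tableau $A$ we consider the following conditions, each for all $i$ and $j$.

(T1) $A_{ii}\le0$.

(T2) If $A_{ii}=0\ne A_{ji}$, then $A_{ij}\ne0$, and $A_{ij}$, $A_{ji}$ are not both positive.

(T3) If column $i$ of $A$ is nonnegative and $A_{ji}=0$, then $A_{ij}=0$.

Pivots carry obstructions to obstructions. Our first lemma uses pivots to simplify a given vector.

**2.2 Lemma** (Support reduction) Let every tableau of $M$ satisfy (T2).

(i) Let $A$ be a tableau and let $u$ be a vector whose support cannot be made smaller by a pivot. If $u_i\ne0=(Au)_i$, then $A_{ji}=0$ for each $j$ such that $u_j\ne0$ or $(Au)_j=0$.

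(ii) For each $u$ there are a tableau $A$ and a vector $u'$ such that $\{u'_i,(Au')_i\}=\{u_i,(Mu)_i\}$ when $u_i(Mu)_i\ne0$, and $u'_i=0$ otherwise.

**Proof** (i) If $A_{ii}\ne0$, pivot on $\{i\}$. If $A_{ii}=0\ne A_{ji}$ for such a $j$, the block on $\{i,j\}$ is nonsingular by (T2), and we pivot on it. In both cases $i$ leaves the support and no index enters, which is a contradiction.

(ii) Pivot so that the support is smallest. If $u_i\ne0=(Au)_i$, replace $u_i$ by zero. By (i) this changes $(Au)_j$ only where $u_j=0$. Repeat these two steps until no such $i$ remains. ∎

**2.3 Lemma** (Error bound on bounded sets) For any real matrix $M$ the following are equivalent.

(a) $M$ has no obstruction.

(b) $\bar S(\bar x)\subset\bar X$ for every $q$ and every $\bar x\in\bar X$.

(c) For every solvable LCP$(M,q)$, the inequality in (1.3) holds on each bounded subset of $X$, with $\mu$ depending on the subset.

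(d) Every tableau satisfies (T1) and (T2).

**Proof** (a) ⇒ (b) Let $x\in\bar S(\bar x)$ and $u=x-\bar x$. By (2.2), $u\circ Mu=x\circ w\ge0$. If $x_iw_i>0$, then $\bar x_i=0$ and so $u_i>0$. Since $u$ is not an obstruction, $x\circ w=0$.

(b) ⇒ (c) Feasible points near a solution $\bar x$ satisfy $x\ge\bar x/2$ and $w\ge\bar w/2$. At most one of $\bar x_i,\bar w_i$ is nonzero, so $\ell(x)\le2f(x)$ at these points. Hoffman's theorem for $\bar S(\bar x)$ gives the bound near $\bar x$. Near any other feasible point $f$ is bounded away from zero. Compactness gives (c).

(c) ⇒ (a) Let $u$ be an obstruction and let $J$ be the set of indices of its positive products. Define $(\bar x_i,\bar w_i)$ to be $(0,0)$ for $i\in J$, to be $(1,0)$ if $(Mu)_i=0$, and to be $(0,1)$ for the remaining $i$, at which $u_i=0$. Put $q=\bar w-M\bar x$. For small $t>0$ the point $\bar x+tu$ is feasible, and $f(\bar x+tu)=t^2\,uMu$. For $i\in J$, both $x_i$ and $w_i$ are positive multiples of $t$ at this point, while one of them vanishes at each solution. The distance to $\bar X$ is therefore at least a positive multiple of $t$, and (c) fails.

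(a) ⇒ (d) If (T1) fails, $e^i$ is an obstruction for $A$. If (T2) fails, $\operatorname{sgn}(A_{ji})e^i+\varepsilon e^j$ is one for small $\varepsilon>0$.

(d) ⇒ (a) Take an obstruction whose set $J$ of indices of positive products is smallest. By Lemma 2.2(ii) we may assume that it is a vector $u$ with support $J$ such that $u_J>0$ and $(Au)_J>0$, for some tableau $A$. By (T1), $|J|\ge2$.

Fix $i\in J$ and decrease $u_i$ until a product indexed by $J$ first vanishes. By minimality they all vanish together. Since $(Au)_i$ has not decreased, this happens when $u_i$ reaches zero, and each $(Au)_j$ with $j\in J\setminus\{i\}$ reaches zero at that moment. Hence $A_{ji}>0$ for all distinct $i,j\in J$. Now (T1) and (T2) give $A_{ii}<0$. Return to $u$ and increase $u_i$ until $(Au)_i=0$. The other products indexed by $J$ stay positive, which contradicts minimality. ∎

Condition (T3) is what extends the bound to all of $X$. A related condition on nonnegative columns appears in the study of solvability by Aganagić and Cottle [1].

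**2.4 Theorem** (Error bound for feasible points) Let $M$ be any real matrix. The bound (1.3) holds for every solvable LCP$(M,q)$ if and only if every tableau of $M$ satisfies (T1), (T2) and (T3).

**Proof** (Necessity) Lemma 2.3 gives (T1) and (T2). Suppose that column $i$ of a tableau $A$ is nonnegative, so that $A_{ii}=0$, and that $A_{ji}=0\ne A_{ij}$. Then (T1), and (T2) with $i$ and $j$ interchanged, give $A_{jj}<0$. A pivot on $\{j\}$ leaves column $i$ unchanged and replaces $A_{ij}$ by $A_{ij}/A_{jj}$. We may thus assume that $A_{ij}<0$.

Choose a generic $q>0$ for $A$, with $q_i$ so small relative to the other components that $p:=(q_i/|A_{ij}|)e^j$ is feasible for LCP$(A,q)$. The solution set is finite and contains $0$. The ray $p+te^i$, $t\ge0$, is feasible, and along it $w_i=0$ and $w_j$ is constant. So $f$ is constant on the ray, and (1.3) fails.

(Sufficiency) There is no obstruction, so $v\circ Mv=0$ for all $v\in C$. Hence

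$$f(x+v)=f(x)+g(x,v),\qquad g(x,v):=vw+xMv,\qquad x\in X,\ v\in C. \tag{2.5}$$

Let $v$ generate an extreme ray of $C$. We claim that $g(\cdot,v)$ is either identically zero on $X$ or bounded below on $X$ by a positive constant.

Pivots preserve $C$ and $g$, so we work with a problem LCP$(A,q')$ in whose coordinates $v$ has smallest support. Let $v_i>0$. Then $(Av)_i=0$, and Lemma 2.2(i) gives $A_{ji}=0$ whenever $(Av)_j=0$. Thus $v\pm\varepsilon e^i\in C$ for small $\varepsilon$, and by extremality we may take $v=e^i$. Column $i$ of $A$ is then nonnegative; let $N$ be its support. By (T1)–(T3), row $i$ is negative on $N$ and zero elsewhere. Therefore, on the feasible set,

$$g(x,v)=w_i+\sum_{j\in N}A_{ji}x_j,\qquad q_i'=w_i+\sum_{j\in N}|A_{ij}|x_j .$$

So $g(x,v)$ lies between two fixed positive multiples of $q'_i$, which proves the claim.

Now write $X=P+C$, where $P\subset X$ is a polytope. Let $v^1,\dots,v^m$ generate the extreme rays of $C$, and let $K$ be the set of $k$ for which $g(\cdot,v^k)$ vanishes on $X$. Let $x=p+\sum t_kv^k$ with $p\in P$ and $t_k\ge0$. By (2.5) and the claim,

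$$f(x)\ge f(p)+c\sum_{k\notin K}t_k$$

for some $c>0$ independent of $x$. Lemma 2.3 provides a solution $\bar p$ with $\|p-\bar p\|\le\mu_0f(p)$, where $\mu_0$ is independent of $p$. By (2.5), $\bar p+\sum_{k\in K}t_kv^k$ is also a solution. Its distance from $x$ is at most $\mu_0f(p)+\sum_{k\notin K}t_k\|v^k\|$, and (1.3) follows. ∎

To identify these conditions with a known class we need a form of the test of Cottle and Guu [4]. It follows quickly from Lemma 2.3.

**2.5 Lemma** (Tableau test for sufficiency) $M$ is column sufficient if and only if every tableau has a nonnegative diagonal and satisfies $A_{ij}A_{ji}<0$ whenever $A_{ii}=0\ne A_{ji}$. The same holds for row sufficiency, with $A_{ii}=0\ne A_{ij}$ in place of $A_{ii}=0\ne A_{ji}$.

**Proof** The products of $Eu$ for $EME$ are those of $u$ for $M$. Hence $M$ is column sufficient if and only if no matrix $-EME$ has an obstruction. By Lemma 2.3 this means that $-EAE$ satisfies (T1) and (T2) for all tableaux $A$ and all signature matrices $E$, which is the stated condition. For row sufficiency apply this to $M^T$. ∎

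**2.6 Theorem** (Error bound on every orthant) The bound (1.3) holds for every solvable LCP$(EME,q)$, for every signature matrix $E$, if and only if $-M$ is sufficient.

**Proof** By Lemma 2.5, $-M$ is sufficient if and only if every tableau $A$ of $M$ satisfies, for all $i$ and $j$,

$$A_{ii}\le0,\qquad\text{and}\qquad A_{ii}=0\ \Rightarrow\ \operatorname{sgn}A_{ij}=-\operatorname{sgn}A_{ji}. \tag{2.6}$$

This condition passes to $EAE$ and implies (T1)–(T3). Conversely let every $EAE$ satisfy (T1)–(T3), and let $A_{ii}=0$. Choose $E$ so that column $i$ of $EAE$ is nonnegative. Then (T2) and (T3) give the sign relation in (2.6). Theorem 2.4 completes the proof. ∎

**2.7 Remark** Consider

$$M^1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad M^2=\begin{bmatrix}-1&0\\1&0\end{bmatrix}.$$

The matrix $M^1$ meets the conditions of Theorem 2.4, although $-M^1$ is not sufficient. So Theorems 2.4 and 2.6 describe different classes. The tableaux of $M^2$ satisfy (T1) and (T2) but not (T3). For $q=(1,-\tfrac12)$ the only solution is $(1,0)$, while $f=\tfrac14$ on the feasible ray $(\tfrac12,t)$, $t\geq 0$.

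At infeasible points the terms of $f$ can cancel, and this restricts $M$ much further.

**2.8 Theorem** (Error bound for arbitrary points) The bound (1.4) holds for every solvable LCP$(M,q)$ if and only if either $M$ is skew-symmetric, or $C=\{0\}$ and every tableau satisfies (T1) and (T2).

**Proof** Let $r(x)$ be the norm on the right of (1.4).

(Sufficiency) If $M$ is skew-symmetric, then $f(x)=qx$ and Hoffman's theorem applies. Let the second alternative hold. Since $C=\{0\}$, we have $r(x)\ge c\|x\|-\|q\|$ for some $c>0$. This gives (1.4) outside a large ball containing $X$. For $x$ in the ball, Hoffman's theorem gives $p\in X$ with $\|x-p\|\le c'r(x)$. As $f$ is Lipschitz on the ball, $f(p)\le c''r(x)$. Now apply Lemma 2.3 to $p$.

(Necessity) Lemma 2.3 gives (T1) and (T2), and shows that $vMv=0$ on $C$. Suppose that $0\ne v\in C$ and $M+M^T\ne0$. Fix a generic $q>0$, so that $\bar X$ is finite and nonempty. A nonzero symmetric matrix with nonpositive diagonal is not positive semidefinite, so $yMy<0$ for some $y$. After changing the sign and length of $y$ we may assume that $y(M+M^T)v\le0$ and $yMy+qv<0$. For $x(t):=t^2v+ty$ and large $t$,

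$$f(x(t))=t^3\,y(M+M^T)v+t^2(yMy+qv)+t\,qy<0.$$

Thus $r(x(t))=O(t)$, while $\operatorname{dist}(x(t),\bar X)$ grows like $t^2$. ∎

We come to the principal result.

**2.9 Theorem** (Converse of the Goldman–Tucker theorem) For any real matrix $M$ the following are equivalent.

(a) For every signature matrix $E$, every feasible LCP$(EME,q)$ is nondegenerate.

(b) $M$ is row or column sufficient, and every solvable LCP$(M,q)$ is nondegenerate.

(c) $\bar X=\bar S(\bar x)$ for every $q$ and every $\bar x\in\bar X$.

(d) For every solvable LCP$(M,q)$, the set $\bar X$ is convex and (1.3) holds.

(e) $M$ is row or column sufficient, and all its principal minors of odd order vanish.

(f) $M$ and $-M$ are both sufficient.

(g) Every tableau satisfies $\operatorname{sgn}A_{ij}=-\operatorname{sgn}A_{ji}$ for all $i$ and $j$.

We call such matrices **neutral**.

**Proof** By Lemma 2.5, each of (f) and (g) is equivalent to

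(h) $M$ is row or column sufficient, and no tableau has a positive diagonal entry.

We show first that each of (a)–(e) implies (h).

(a) ⇒ (b) Let $y\circ M^Ty\le0$. Choose $E$ with $Ey\ge0$ and $EM^Ty\le0$. On replacing $M$ and $y$ by $EME$ and $Ey$ we may assume that $y\ge0\ge M^Ty$. The problem LCP$(M,0)$ is feasible, so it has a solution $x$ with $x+Mx>0$. From $0\le yMx=xM^Ty\le0$ we get $y\circ Mx=0$ and $x\circ M^Ty=0$. Hence $y\circ M^Ty=0$, and $M$ is row sufficient. The rest of (b) follows from (a) with $E=I$.

(b) ⇒ (h) Suppose that $A_{ii}>0$ in some tableau $A$. The solution $0$ of LCP$(A,e-e^i)$ violates (1.2), so there is a solution $x\ne0$. Let $S$ be its support. Then $(Ax)_j=-1$ for $j\in S\setminus\{i\}$, and $(Ax)_i=0$ if $i\in S$. Put $u=x$ if $i\notin S$, and $u=x-\varepsilon e^i$ with small $\varepsilon>0$ otherwise. Then $u$ has support $S$ and $u_S>0>(Au)_S$, so $A$ is not column sufficient.

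Moreover $(A_{SS}+D)u_S=0$ for some positive diagonal matrix $D$. A nonzero left null vector of $A_{SS}+D$, extended by zeros to a vector $y$, satisfies $0\ne y\circ A^Ty\le0$. So $A$ is not row sufficient either. By Lemma 2.5 the same is true of $M$, contrary to (b).

(c) ⇒ (h) and (d) ⇒ (h) In both cases all solution sets are convex, so $M$ is column sufficient. Lemma 2.3 gives (T1).

(e) ⇒ (h) Every nonsingular principal block has even order, so by (2.4) every tableau has zero diagonal.

We now prove the reverse implications.

(g) ⇒ (e) Let $S$ be a smallest set of odd size such that $\det A_{SS}\ne0$ in some tableau $A$. By (g), $|S|\ge3$ and $A_{SS}$ contains a nonsingular principal block of order two. By (2.4), pivoting on that block yields a nonzero principal minor of order $|S|-2$, which is a contradiction.

(f) ⇒ (c) and (d) The right side of (2.2) is nonpositive if $x\in\bar X$, and nonnegative if $x\in\bar S(\bar x)$. In either case it vanishes by (f), so that $f(x)=\ell(x)=0$. This proves (c), and (d) then follows from Theorem 2.6.

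(f) ⇒ (a) Since (f) passes to $EME$, we may take $E=I$. A feasible problem has a solution $\bar x$, by row sufficiency. Let $B$ and $N$ be the supports of $\bar x$ and $\bar w$, let $J$ be the set of remaining indices, and define the cone

$$U:=\{u\mid u_N=0,\ (Mu)_B=0,\ u_J\ge0,\ (Mu)_J\ge0\}.$$

Suppose that $u_i+(Mu)_i$ vanishes on $U$ for some $i\in J$. The Farkas lemma gives $y$ and $z$ with

$$M^Ty+z=0,\quad y_N=0,\quad z_B=0,\quad y_J\ge0,\quad z_J\ge0,\quad y_i\ge1,\quad z_i\ge1.$$

Then $0\ne y\circ M^Ty\le0$, contrary to row sufficiency. Summing over $i\in J$, we obtain $u\in U$ with $(u+Mu)_J>0$. For small $\varepsilon>0$ the point $\bar x+\varepsilon u$ satisfies (1.2) and lies in $\bar S(\bar x)$, which equals $\bar X$ by (c). ∎

**2.10 Remark** A neutral matrix has zero diagonal, so the monotone neutral matrices are just the skew-symmetric ones.

The minors in (e) vanish exactly when $M$ and $-M$ have equal principal minors. Equality of all corresponding principal minors of two matrices can be tested in deterministic polynomial time [3, Theorem 1.2]. So for a rational matrix known to be row or column sufficient, one can decide in polynomial time whether any $q$ gives a solvable degenerate problem.

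In (b) it is not enough to assume nonnegative principal minors. The matrix

$$\begin{bmatrix}0&1&1\\-1&0&0\\0&0&0\end{bmatrix}$$

has them and violates (g). Its problems are feasible exactly when $q_2,q_3\ge0$. Fixing $x_3=0$ if $q_3>0$, and $x_3=1$ if $q_3=0$, leaves a feasible skew-symmetric problem. Hence all its feasible problems are nondegenerate.

**2.11 Example** Let $G$ and $H$ be matrices of the same size whose corresponding minors of all orders have the same sign ($+$, $-$ or $0$). Then

$$M=\begin{bmatrix}0&G\\-H^T&0\end{bmatrix} \tag{2.7}$$

is neutral. This rests on a standard fact about oriented matroids [2, Chapter 3]: the subspaces $\{(y,Gy)\}$ and $\{(y,Hy)\}$ contain the same sign vectors. Given $u=(s,y)$, choose $y'$ so that $(y',Hy')$ has the signs of $(y,Gy)$. The products of $u$ then have the signs of $(s\circ Hy',\,-y'\circ H^Ts)$, whose components sum to zero. So $M$ and $-M$ are column sufficient, and Lemma 2.5 gives (g).

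The case $G=H$ is linear programming. Now take

$$G=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad H=\begin{bmatrix}1&1\\1&3\end{bmatrix}.$$

No positive scaling of the rows and columns of (2.7) is monotone. Such a scaling would be skew-symmetric, whereas the ratio $G_{11}G_{22}/(G_{12}G_{21})$ is invariant under scaling and differs from that of $H$.

For skew-symmetric $M$ we have $f=\ell$. For a neutral matrix the two functions agree on $X$ up to the factor

$$\rho:=\max\big\{|A_{ij}/A_{ji}|\ \big|\ A\text{ a tableau of }M,\ A_{ji}\ne0\big\}\ge1, \tag{2.8}$$

where $\rho:=1$ if $M=0$. The first part of the next proof bounds the handicap [14, 7] of $M$ by $(\rho-1)/4$. The idea of reducing a handicap to principal blocks of lower order is due to Väliaho [20]; we give a direct argument for the case at hand.

**2.12 Theorem** (Comparison of the gap with its linearization) Let $M$ be neutral. For every $q$, every $\bar x\in\bar X$ and every $x\in X$,

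$$\rho^{-1}\ell(x)\le f(x)\le\rho\,\ell(x). \tag{2.9}$$

For each neutral $M$, neither inequality remains true for all $q,\bar x,x$ if $\rho$ is decreased.

**Proof** Let $\sigma^+(u)$ be the sum of the positive products of $u$, and let $\sigma^-(u)$ be the sum of the absolute values of the negative ones. We claim that for all $u$

$$\sigma^-(u)\le\rho\,\sigma^+(u),\qquad\sigma^+(u)\le\rho\,\sigma^-(u). \tag{2.10}$$

As $-M$ is neutral with the same $\rho$, it suffices to prove the first inequality. Put $\psi(s):=\max(s,\rho s)$. We must show that $\phi:=\sum_j\psi(p_j)\ge0$, where the $p_j$ are the products of $u$.

Take a counterexample whose set $J$ of indices of nonzero products is smallest. By Lemma 2.2(ii) we may assume that $u$ has support $J$ and $p=u\circ Au$ for some tableau $A$. Fix $i\in J$ and multiply $u_i$ by $t$. Because $A_{ii}=0$, the products become

$$p_i(t)=tp_i,\qquad p_j(t)=p_j+(t-1)A_{ji}u_iu_j\quad(j\ne i).$$

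Let $(\alpha,\beta)$ be the largest open interval containing $1$ on which no product indexed by $J$ vanishes. Then $\alpha\ge0$, and $\phi$ is affine in $t$ on the closure of this interval. It is nonnegative at $\alpha$ by minimality, and negative at $1$. If $\beta$ were finite, $\phi$ would be negative there, contrary to minimality. So $\beta=\infty$, and each term $A_{ji}u_iu_j$ is zero or has the sign of $p_j$. This holds for every $i\in J$, and $p_j=\sum_iA_{ji}u_iu_j$. Consequently

$$\phi=\sum_{i<j}\big(\psi(A_{ij}u_iu_j)+\psi(A_{ji}u_iu_j)\big).$$

Each summand is nonnegative by Theorem 2.9(g) and (2.8). This contradiction proves (2.10).

Now let $u=x-\bar x$ and $\delta:=\sum_i\min(x_iw_i,\ x_i\bar w_i+\bar x_iw_i)\ge0$. By (2.2), $f(x)=\delta+\sigma^+(u)$ and $\ell(x)=\delta+\sigma^-(u)$. So (2.9) follows from (2.10).

The last assertion is clear for $M=0$. Otherwise take a tableau with $A_{ij}=a>0$, $A_{ji}=-b<0$ and $\rho=\max(a/b,\,b/a)$. Let $q_i=0$ and $q_j=b$, and let the other components of $q$ be large. In LCP$(A,q)$, the solution $0$ and the feasible point $e^i+e^j$ give $f=a$ and $\ell=b$. The solution $e^i$ and the feasible point $e^j$ give $f=b$ and $\ell=a$. ∎

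A neutral matrix has $C\ne\{0\}$, since LCP$(M,0)$ is nondegenerate. By Theorem 2.8 it therefore violates (1.4) for some $q$ unless it is skew-symmetric. The bound is restored by keeping the terms of $f$ separate, and this is enough to extend [16, Corollary 2.15].

**2.13 Corollary** (Global error bound and nonnegative perturbations) Let $M$ be neutral and let LCP$(M,q)$ be feasible. There is a constant $\mu$ such that

$$\operatorname{dist}(x,\bar X)\le\mu\,\|(-w,\ -x,\ x\circ w)_+\|\qquad\text{for all }x\in R^n. \tag{2.11}$$

Every solution $x$ of LCP$(M,q')$ with $q'\ge q$ satisfies $\operatorname{dist}(x,\bar X)\le\mu\|q'-q\|$.

**Proof** Fix $\bar x\in\bar X$ and put $u=x-\bar x$. By (2.2) and (2.10),

$$\ell(x)\le f(x)+(\rho-1)\sigma^+(u),\qquad \sigma^+(u)\le e(x\circ w)_++\bar w(-x)_++\bar x(-w)_+ .$$

Hoffman's theorem for $\bar S(\bar x)=\bar X$ gives (2.11). If $x$ solves LCP$(M,q')$ and $q'\ge q$, then $x\ge0$, $-w\le q'-q$ and $x\circ w\le0$. ∎

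The last two results use the NP-complete subset sum problem: given positive integers $b_1,\dots,b_m$ and $T$, decide whether $b(S)=T$ for some $S$.

**2.14 Proposition** (Recognition) For rational $M$ it is coNP-complete to decide whether $M$ is neutral, and also to decide whether (1.3) holds for every solvable LCP$(M,q)$.

**Proof** By Theorems 2.9 and 2.4, a single tableau certifies a negative answer. For hardness take (2.7) with

$$G=I-eb^T/(T+\tfrac12),\qquad H=I-eb^T/(T-\tfrac12).$$

For $s>0$ the principal minors of $I-eb^T/s$ are $1-b(S)/s$. Its other minors are $0$ or $\pm b_j/s$, with signs independent of $s$. So if no subset has sum $T$, then $M$ is neutral by Example 2.11, and (1.3) always holds.

Suppose that $b(S)=T$. Take $i\in S$, put $R=S\setminus\{i\}$, and pivot on both copies of $R$. The block of the tableau on the two copies of $i$ has zero diagonal. Its other entries are $\det G_{SS}/\det G_{RR}$ and $-\det H_{SS}/\det H_{RR}$, which are both positive. Thus (T2) fails, and both answers are negative. ∎

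We finally show that the signature matrices cannot be dropped from Theorem 2.9(a). On one orthant, nondegeneracy can also result from having many solutions. Howe [13] used matrices of a similar form to obtain complementarity problems of high degree.

**2.15 Theorem** (Nondegeneracy on a single orthant)

(i) Let $a=\frac1{14}(3,3,3,3,3,4,4,4,4)$ and $M=ea^T-I$. Then LCP$(M,q)$ is nondegenerate for every $q\in R^9$.

(ii) It is NP-hard to decide whether every feasible LCP$(M,q)$ is nondegenerate, even for $M=ea^T-I$ with rational $a>0$.

**Proof** Let $M=ea^T-I$ with $a>0$. Then $x+w=q+te$, where $t=ax$. Put $t_0:=-\min_iq_i$ and

$$h_S(t):=\sum_{i\in S}a_i(q_i+t)-t .$$

A solution with support $S$ has $x_i=q_i+t$ for $i\in S$. Hence LCP$(M,q)$ is nondegenerate if and only if some $h_S$ has a root $t>t_0$. The slope of $h_S$ is $a(S)-1$. In particular, LCP$(M,0)$ is nondegenerate if and only if $a(S)=1$ for some $S$.

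Given a subset sum instance, put $K=1+T+\sum b_j$, and set $b_j=0$ for $j>m$. Take $2m+5$ *light* indices $j=1,\dots,2m+5$ with weights $3K+b_j$, and four *heavy* indices with weight $4K$. Let $a$ be the vector of weights divided by $(3m+14)K+T$. Say that $S$ has type $(\alpha,\beta)$ if it contains $\alpha$ light and $\beta$ heavy indices. Then $a(S)-1$ has the sign of

$$(3\alpha+4\beta-3m-14)K+b(S)-T,\qquad\text{where } |b(S)-T|<K. \tag{2.12}$$

Any subset of $\{1,\dots,m\}$ can be enlarged to type $(m+2,2)$ without changing $b(S)$. Therefore LCP$(M,0)$, which is feasible, is nondegenerate exactly when the subset sum instance has a solution.

It remains to show that every $q\ne0$ gives a nondegenerate problem. Suppose that no $h_S$ has a root $t>t_0$. Put $r_i:=a_i(q_i+t_0)$ and choose $k$ with $r_k=0$. Let $S$ omit $k$ and have one of the types

$$(m+3,\,1),\qquad(m+4,\,0),\qquad(m,\,3).$$

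Sets of all three types exist, since at least $2m+4$ light and three heavy indices differ from $k$. By (2.12), $h_S$ has negative slope and $h_{S\cup\{k\}}$ has positive slope. Both take the value $r(S)-t_0$ at $t_0$. If this value were nonzero, one of them would have a root beyond $t_0$. Hence $r(S)=t_0$ for all these $S$.

Exchanging one index in a set of type $(m+3,1)$ shows that, away from $k$, the vector $r$ has a single value $\lambda$ on the light indices and a single value $\eta$ on the heavy ones. Then

$$(m+3)\lambda+\eta=(m+4)\lambda=m\lambda+3\eta=t_0 .$$

This gives $\lambda=\eta=t_0=0$, so that $q=0$. Part (ii) follows. Part (i) is the same construction with $m=T=0$, where the empty set solves the subset sum instance. ∎

Each of our criteria requires every tableau to pass a test computable in polynomial time, and such a criterion places the property in coNP. By Theorem 2.15 the Goldman–Tucker property on a single orthant has no criterion of this kind unless NP = coNP.

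## References

1. M. Aganagić and R. W. Cottle: "A constructive characterization of $Q_0$-matrices with nonnegative principal minors", Mathematical Programming 37, 1987, 223-231.

2. A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. M. Ziegler: "Oriented matroids", second edition, Cambridge University Press, Cambridge 1999.

3. A. Chatterjee, S. Ghosh, R. Gurjar and R. Raj: "Characterizing and testing principal minor equivalence of matrices", arXiv:2410.01961, 2024.

4. R. W. Cottle and S.-M. Guu: "Two characterizations of sufficient matrices", Linear Algebra and Its Applications 170, 1992, 65-74.

5. R. W. Cottle, J.-S. Pang and R. E. Stone: "The linear complementarity problem", Academic Press, Boston 1992.

6. R. W. Cottle, J.-S. Pang and V. Venkateswaran: "Sufficient matrices and the linear complementarity problem", Linear Algebra and Its Applications 114/115, 1989, 231-249.

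7. M. E.-Nagy and L. A. Végh: "Handicap reduction for linear complementarity problems", arXiv:2605.10701, 2026.

8. M. C. Ferris and O. L. Mangasarian: "Minimum principle sufficiency", Mathematical Programming 57, 1992, 1-14.

9. M. C. Ferris and J.-S. Pang: "Nondegenerate solutions and related concepts in affine variational inequalities", SIAM Journal on Control and Optimization 34, 1996, 244-263.

10. A. J. Goldman and A. W. Tucker: "Theory of linear programming", in H. W. Kuhn and A. W. Tucker (eds.): "Linear inequalities and related systems", Princeton University Press, Princeton 1956, 53-97.

11. K. A. Hansen and X. Nie: "On existence and computational complexity of quasi-strict equilibria", arXiv:2611.06350, 2026.

12. A. J. Hoffman: "On approximate solutions of systems of linear inequalities", Journal of Research of the National Bureau of Standards 49, 1952, 263-265.

13. R. Howe: "On a class of linear complementarity problems of variable degree", in B. C. Eaves, F. J. Gould, H.-O. Peitgen and M. J. Todd (eds.): "Homotopy methods and global convergence", Plenum Press, New York 1983, 155-177.

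14. M. Kojima, N. Megiddo, T. Noma and A. Yoshise: "A unified approach to interior point algorithms for linear complementarity problems", Lecture Notes in Computer Science 538, Springer, Berlin 1991.

15. Z.-Q. Luo, O. L. Mangasarian, J. Ren and M. V. Solodov: "New error bounds for the linear complementarity problem", Mathematics of Operations Research 19, 1994, 880-892.

16. O. L. Mangasarian: "Error bounds for nondegenerate monotone linear complementarity problems", University of Wisconsin-Madison, Computer Sciences Technical Report #787, 1988; Mathematical Programming 48, 1990, 437-445.

17. O. L. Mangasarian and J. Ren: "New improved error bounds for the linear complementarity problem", Mathematical Programming 66, 1994, 241-255.

18. O. L. Mangasarian and T.-H. Shiau: "Error bounds for monotone linear complementarity problems", Mathematical Programming 36, 1986, 81-89.

19. H. Norde: "Bimatrix games have quasi-strict equilibria", Mathematical Programming 85, 1999, 35-49.

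20. H. Väliaho: "$P_*$-matrices are just sufficient", Linear Algebra and Its Applications 239, 1996, 103-108; "Determining the handicap of a sufficient matrix", ibid. 253, 1997, 279-298.
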